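# Forgetting Modalities in Intuitionistic Grammar Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a formula of an intuitionistic grammar logic can imply in the modality-free language over a finite set of atoms. Under a well-quasi-ordering condition on the axioms, every formula has a strongest modality-free consequence and a weakest modality-free antecedent, which extends Pitts' theorem. A logic axiomatized by D, T, B, 4, and 5 axioms has this property exactly when it proves 4 for each character for which 5 is assumed. For finite sets of D, T, B, and 4 axioms, both formulae are computable. By contrast, in the logic of one fixed context-free grammar, every recursively enumerable intuitionistic theory in finitely many atoms is the set of modality-free consequences, over those atoms, of a single formula.

## 1 Introduction

*Grammar logics*, due to Fariñas del Cerro and Penttonen [3], are multi-modal logics whose axioms are read off the productions of a formal grammar. Lyon [13] defined intuitionistic grammar logics with converse modalities, which include Ewald's tense logic [2], and proved them sound and complete for bi-relational models. He later showed that they are conservative over the corresponding intuitionistic modal logics and that their general validity problem is undecidable [14].

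These logics prove no new modality-free theorems. What, though, are the modality-free consequences of a modal *hypothesis*? Classically there is nothing to ask, since finitely many atoms give finitely many formulae up to equivalence. Intuitionistically there are infinitely many, and it is unclear whether the consequences of a formula all follow from one of them. For modality-free hypotheses they do, by Pitts' uniform interpolation theorem [17]. A modal hypothesis, however, can carry propositions along arbitrarily long paths and transform them on the way.

We show that the answer depends sharply on the grammar. If certain tree-shaped formulae are well-quasi-ordered, then modalities can be forgotten just as atoms can (Thm. 2). This covers the tense versions of IK, IK4, IS4, and IS5. For finite sets of D, T, B, and 4 axioms, forgetting is effective (Thm. 3), and we determine exactly when it remains possible in the presence of 5 (Thm. 4). At the other extreme, one finite grammar yields all recursively enumerable theories in finitely many atoms (Thm. 5), in analogy with Higman's embedding theorem for groups [9].

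Two lines of earlier work are closest. From the semantic proofs of Pitts' theorem [5, 19] we take the idea of amalgamating models on a set of pairs, and from [8] the aim of showing that the image of a clopen set is clopen. Those proofs concern finitely many hidden atoms, whereas we must hide infinitely many modal formulae. Kruskal's theorem has been used to obtain decidability and finite model results for transitive intuitionistic modal logics; see [4, 6, 7, 16] for these results. Our new step is to derive the existence of interpolants from a well-quasi-order (Lems. 5–7). Thm. 3 has the decidability of IS4 and IK4 as special cases.

Sect. 2 recalls the logics and states the problem. Sect. 3 proves the general existence theorem, which Sect. 4 applies and makes effective. Sect. 5 contains the negative results, and Sect. 6 concludes.

## 2 Intuitionistic Grammar Logics and Forgetting

An *alphabet* $\Sigma$ is a countable set of forward characters $a,b,\dots$ together with their converses $\bar a,\bar b,\dots$, where $\bar{\bar x}=x$. We use $x,y$ for characters, $s,t$ for strings, and $\varepsilon$ for the empty string. Formulae are given by
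$$A ::= p \mid \bot \mid A\lor A \mid A\land A \mid A\supset A \mid \langle x\rangle A \mid [x]A,$$
with $\top$, $\neg$, and $\equiv$ defined as usual. The modalities $\langle s\rangle$ and $[s]$ abbreviate iterated ones. A formula is *propositional* iff it has no modalities, and $\mathcal L_P$ is the set of propositional formulae over a set $P$ of atoms.

**Definition 1 (Model).** A *model* $(W,\le,\{R_x\},V)$ consists of a preorder, a monotone valuation, and relations satisfying:

- (F1) if $wR_xv$ and $v\le v'$, then $w'R_xv'$ for some $w'\ge w$;
- (F2) if $wR_xv$ and $w\le w'$, then $w'R_xv'$ for some $v'\ge v$;
- (F3) $R_{\bar x}$ is the converse of $R_x$.

The propositional connectives have their intuitionistic Kripke clauses. Moreover, $w\Vdash\langle x\rangle A$ iff $A$ holds at some $R_x$-successor of $w$, and $w\Vdash[x]A$ iff $A$ holds at every $R_x$-successor of every $w'\ge w$.

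A production $x\to s$ determines the *path axiom* $(\langle s\rangle A\supset\langle x\rangle A)\land([x]A\supset[s]A)$ and the *path condition* $R_s\subseteq R_x$. Here $R_s$ is the composite relation and $R_\varepsilon$ is the identity. The axiom $\mathrm D_x$ is $[x]A\supset\langle x\rangle A$, and its condition is that $R_x$ be serial. The *standard axioms* are $\mathrm D_x$ and the path axioms
$$\mathrm T_x: x\to\varepsilon\qquad \mathrm B_x: x\to\bar x\qquad 4_x: x\to xx\qquad 5_x: x\to\bar xx.$$
For a set $\mathcal A$ of seriality and path axioms, an *$\mathcal A$-model* is a model satisfying the associated conditions. We write $\vdash$ for provability in Lyon's logic $\mathsf{IK_m}(\Sigma,\mathcal A)$. A pair of sets of formulae is *consistent* iff no finite conjunction from the first provably implies a finite disjunction from the second. We use the logic only through the following result.

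**Theorem 1 (Lyon [13]).** *The logic is sound and complete for $\mathcal A$-models. For each consistent pair, some prime theory includes the first set and is disjoint from the second. Let $W^C$ be the set of prime theories, ordered by inclusion, with $wR_xv$ iff $\{B\mid[x]B\in w\}\subseteq v$ and $\{\langle x\rangle B\mid B\in v\}\subseteq w$. With atoms interpreted by membership, this is an $\mathcal A$-model in which $w\Vdash B$ iff $B\in w$.*

The *closure* of a family $\{R^0_x\}$ of relations is the least family that includes it and satisfies (F3) and the path conditions of $\mathcal A$.

**Lemma 1.** *If each $R_x^0$ satisfies (F1) and (F2), so does the closure. A map into a structure satisfying (F3) and the path conditions preserves the relations of the closure whenever it preserves each $R^0_x$.*

*Proof.* The relations satisfying both (F1) and (F2) include the identity and are closed under converse, composition, and unions. For the second claim, the preimages of the target's relations satisfy (F3) and the path conditions. ∎

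Let $Y$ be a preorder, and let $(N,\{R_x\})$ satisfy (F3) and the conditions of $\mathcal A$. Their *product* is $Y\times N$, where $\le$ acts on the first coordinate and fixes the second, and $R_x$ acts on the second and fixes the first. Any monotone valuation makes the product an $\mathcal A$-model. Taking $N$ to be one reflexive point shows that $\vdash$ agrees with intuitionistic logic on propositional formulae.

**Definition 2 (Forgetting).** Let $P$ be a finite set of atoms. Formulae $A^\exists,A^\forall\in\mathcal L_P$ are a *post-interpolant* and a *pre-interpolant* of $A$ over $P$, respectively, iff for all $B\in\mathcal L_P$,
$$\vdash A\supset B \text{ iff } \vdash A^\exists\supset B,\qquad\qquad \vdash B\supset A \text{ iff } \vdash B\supset A^\forall .$$
The logic *admits forgetting* iff both exist for all $A$ and $P$.

Fix a finite $P$. Let $X$ be the canonical intuitionistic model over $P$, whose points $\alpha,\beta,\dots$ are the prime theories in $\mathcal L_P$. Put $\|B\|:=\{\alpha\mid B\in\alpha\}$, and call Boolean combinations of such sets *clopen*. We write ${\downarrow}Y$ for the downward closure of $Y\subseteq X$. Define $f:W^C\to X$ by $f(w):=w\cap\mathcal L_P$.

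**Lemma 2.**

1. *The map $f$ is onto. If $f(w)\subseteq\beta$, then $f(w')=\beta$ for some $w'\supseteq w$.*
2. *If $Y$ is clopen, then $X\setminus{\downarrow}Y=\|B\|$ for some $B\in\mathcal L_P$. Hence ${\downarrow}Y$ is clopen, and every clopen upset has the form $\|B\|$.*

*Proof.* (1) The pair $(\beta,\mathcal L_P\setminus\beta)$ is consistent, so $f$ is onto. If $(w\cup\beta,\mathcal L_P\setminus\beta)$ were inconsistent, we would have $B\supset C\in f(w)\subseteq\beta$ with $B\in\beta$ and $C\notin\beta$, which is impossible.

(2) Write $Y$ as a finite union of sets $\|B_i\|\setminus\|C_i\|$, and take $B:=\bigwedge_i(B_i\supset C_i)$. For a clopen upset, apply this to its complement. ∎

## 3 Existence of Interpolants

Let $\Gamma$ be a finite set of formulae and $S$ a set of strings. A *$(\Gamma,S)$-tree* is a finite rooted tree with nodes labeled by subsets of $\Gamma$ and edges labeled by characters, in which the string from the root to any node belongs to $S$. Its *tree formula* is the conjunction of the root's label and of the formulae $\langle x\rangle\tau$, where $\tau$ is the tree formula of an immediate subtree reached by $x$.

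The *free frame* $\mathfrak F$ is $\Sigma^*$ with the closure of the relations $R^0_x:=\{(s,sx)\mid s\in\Sigma^*\}$. We call $S$ *bounded* iff there are strings $t_1,\dots,t_n$ such that each member of $S$ is a prefix of some $s$ with $\varepsilon R_{t_i}s$ in $\mathfrak F$ for some $i$.

**Definition 3 (Noetherian).** The set $\mathcal A$ is *Noetherian* iff, for every finite $\Gamma$ and bounded $S$, the $(\Gamma,S)$-tree formulae are well-quasi-ordered: each infinite sequence $\tau_0,\tau_1,\dots$ of them has $i<j$ with $\vdash\tau_j\supset\tau_i$.

Throughout this section, fix a Noetherian $\mathcal A$ and a formula $A$. Let $\{\Gamma_s\mid s\in\Sigma^*\}$ be the least family such that:

- $\{A\}\cup P\subseteq\Gamma_\varepsilon$;
- if $B\circ C\in\Gamma_s$ with $\circ\in\{\land,\lor,\supset\}$, then $B,C\in\Gamma_s$;
- if $\langle x\rangle B$ or $[x]B$ is in $\Gamma_s$ and $sR_xs'$ in $\mathfrak F$, then $B\in\Gamma_{s'}$.

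Let $S$ consist of the prefixes of those $s$ with $\Gamma_s\neq\emptyset$. It is bounded, as witnessed by the strings of modalities under which subformulae occur in $A$. Let $S^+$ be the closure of $S$ under appending characters $x$ with $\mathrm D_x\in\mathcal A$.

Let $\{\Pi_s\}$ be the least family such that $\Pi_s$ includes $\Gamma_s\cup\{\top\}$, is closed under $\land$, and contains $\langle x\rangle\tau$ whenever $sx\in S$ and $\tau\in\Pi_{sx}$. Up to equivalence, $\Pi_\varepsilon$ consists of $(\Gamma,S)$-tree formulae for the finite set $\Gamma:=\bigcup_s\Gamma_s$. For $w,w'\in W^C$, write $w\sqsubseteq_sw'$ iff $w\cap\Pi_s\subseteq w'$.

**Lemma 3.** *If $sx\in S^+$, $w\sqsubseteq_sw'$, and $wR_xv$, then $w'R_xv'$ and $v\sqsubseteq_{sx}v'$ for some $v'$.*

*Proof.* If $sx\notin S$, then $R_x$ is serial and $\sqsubseteq_{sx}$ relates all worlds. Otherwise, it suffices to show that
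$$\big((v\cap\Pi_{sx})\cup\{B\mid[x]B\in w'\},\ \{C\mid\langle x\rangle C\notin w'\}\big)$$
is consistent. If it is not, then $\vdash\tau\land B\supset C$ for some $\tau\in v\cap\Pi_{sx}$, $[x]B\in w'$, and $\langle x\rangle C\notin w'$. But $\langle x\rangle\tau\in w\cap\Pi_s\subseteq w'$. Thus some successor of $w'$ contains $\tau$ and $B$, hence $C$, a contradiction. ∎

**Definition 4 (Profile).** A *path* is a sequence $\pi=w_0x_1w_1\cdots x_kw_k$ with $w_{i-1}R_{x_i}w_i$ in $W^C$, whose string $s=x_1\cdots x_k$ lies in $S^+$. For paths with the same string $s$, we write:

- $\pi\sqsubseteq\pi'$ iff $w_i\sqsubseteq_{x_1\cdots x_i}w_i'$ for all $i$;
- $\pi\preceq\pi'$ iff $\pi\sqsubseteq\pi'$ and $w_k\cap\Gamma_s=w'_k\cap\Gamma_s$.

The *profile* and the *positive profile* of $\alpha\in X$ are, respectively,
$$F(\alpha):=\{\pi\mid\pi\preceq\pi'\text{ for some }\pi'\text{ starting in }f^{-1}(\alpha)\},\qquad E(\alpha):=\bigcup_{f(w)=\alpha}(w\cap\Pi_\varepsilon).$$

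Our aim is to show that there are finitely many profiles, each taken on a clopen set.

**Lemma 4.**

1. *$E(\alpha)\cap P=\alpha\cap P$, and $\alpha\subseteq\beta$ implies $E(\alpha)\subseteq E(\beta)$.*
2. *If $F(\alpha)=F(\beta)$, then $E(\alpha)=E(\beta)$.*
3. *If $E(f(w))\subseteq E(\beta)$, then $w\sqsubseteq_\varepsilon w'$ for some $w'\in f^{-1}(\beta)$.*
4. *There is no infinite chain $E(\alpha_0)\supsetneq E(\alpha_1)\supsetneq\cdots$.*

*Proof.* Claim 1 follows from Lem. 2, and claim 2 by considering paths of length zero.

For claim 3, each finite conjunction from $w\cap\Pi_\varepsilon$ belongs to a world of $f^{-1}(\beta)$. Hence $((w\cap\Pi_\varepsilon)\cup\beta,\mathcal L_P\setminus\beta)$ is consistent.

For claim 4, choose $\tau_i\in E(\alpha_i)\setminus E(\alpha_{i+1})$, and then $i<j$ with $\vdash\tau_j\supset\tau_i$. This gives $\tau_i\in E(\alpha_j)\subseteq E(\alpha_{i+1})$, a contradiction. ∎

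**Lemma 5 (Amalgamation).** *Let $X_1,X_2\subseteq X$ be such that for all $\alpha\in X_1$ and $\beta\in X_2$:*

- *(i) $\alpha\cap P=\beta\cap P$;*
- *(ii) if $\beta\subseteq\beta'\notin X_2$, then $E(\alpha)\subseteq E(\beta')$;*
- *(iii) if $\alpha\subseteq\alpha'\notin X_1$, then $F(\alpha')=F(\beta')$ for some $\beta'\supseteq\beta$.*

*Then $F(\alpha)\subseteq F(\beta)$ for all $\alpha\in X_1$ and $\beta\in X_2$.*

*Proof.* Let $Z$ consist of the pairs $(\beta,w)$ such that either $\beta=f(w)$, or $\beta\in X_2$ and $f(w)\in X_1$. Each $(\beta,w)\in Z$ has three properties:

- (a) $\beta\cap P=w\cap P$.
- (b) If $\beta\subseteq\beta'$, then $(\beta',w')\in Z$ for some $w'$ with $w\sqsubseteq_\varepsilon w'$.
- (c) If a path $\pi$ starts at some $u\supseteq w$, then there are $(\beta',w')\in Z$ with $\beta\subseteq\beta'$ and a path $\pi'\succeq\pi$ starting at $w'$.

If $\beta=f(w)$, then (a) is trivial, (b) follows from Lem. 2, and $(f(u),u)$ witnesses (c). Otherwise, (a) is (i). For (b), keep $w$ if $\beta'\in X_2$, and use (ii) and Lem. 4(3) if not. For (c), take $(\beta,u)$ if $f(u)\in X_1$; if not, (iii) gives $\beta'\supseteq\beta$ with $\pi\in F(f(u))=F(\beta')$.

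We define a model $M$ whose worlds are the pairs $(\beta,\pi)$ such that $\pi$ is a path starting at some $w$ with $(\beta,w)\in Z$. Write $s_\pi$ for the string of $\pi$ and $\ell(\pi)$ for its last world.

- $(\beta,\pi)\le(\beta',\pi')$ iff $\beta\subseteq\beta'$ and $\pi\sqsubseteq\pi'$.
- $R^0_x$ relates $(\beta,\pi)$ to each world $(\beta,\pi xv)$, and $\{R_x\}$ is the closure.
- An atom holds at $(\beta,\pi)$ iff it lies in $\Gamma_{s_\pi}\cap\ell(\pi)$.

The valuation is monotone because $\Gamma_s\subseteq\Pi_s$. Each $R^0_x$ satisfies (F1) by truncating paths and (F2) by Lem. 3, and it is serial when $\mathrm D_x\in\mathcal A$. By Lem. 1, $M$ is an $\mathcal A$-model, and
$$(\beta,\pi)R_x(\beta',\pi')\quad\text{implies}\quad \ell(\pi)R_x\ell(\pi')\text{ in }W^C\text{ and }s_\pi R_xs_{\pi'}\text{ in }\mathfrak F.\tag{$*$}$$

We show by induction on $B$ that if $B\in\Gamma_{s_\pi}$, then $(\beta,\pi)\Vdash B$ iff $B\in\ell(\pi)$. The cases of atoms, $\bot$, $\land$, and $\lor$ are immediate. Note that whenever $\ell(\pi)\subseteq u$, repeated use of (F1) in $W^C$ gives a path $\pi^u$ that ends in $u$ and includes $\pi$ pointwise.

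*Case $B\supset C$.* If $\ell(\pi)$ contains $B\supset C$, then so does $\ell(\pi')$ whenever $\pi\sqsubseteq\pi'$, and IH applies. If not, take $u\supseteq\ell(\pi)$ containing $B$ but not $C$. Applying (c) to $\pi^u$ gives a world above $(\beta,\pi)$ which, by IH, satisfies $B$ but not $C$.

*Case $\langle x\rangle B$.* If $\ell(\pi)$ contains $\langle x\rangle B$, it has an $R_x$-successor $v$ containing $B$. As $B\in\Gamma_{s_\pi x}$, the pair $(\beta,\pi xv)$ is a world, and it satisfies $B$ by IH. The converse follows from $(*)$ and IH.

*Case $[x]B$.* If $\ell(\pi)$ contains $[x]B$, then so does $\ell(\pi')$ whenever $\pi\sqsubseteq\pi'$, and $(*)$ and IH apply. If not, take $u\supseteq\ell(\pi)$ and $v$ with $uR_xv$ and $B\notin v$. Applying (c) to $\pi^uxv$ gives a world $(\beta',\pi'xv')$ with $(\beta,\pi)\le(\beta',\pi')$ and $B\notin v'$. It refutes $B$ by IH.

An induction on the definition of the sets $\Pi_s$ now shows that $(\beta,\pi)$ satisfies every $\tau\in\Pi_{s_\pi}\cap\ell(\pi)$. By (a) and (b), the projection $(\beta,w)\mapsto\beta$ is a bounded morphism for $\le$ that preserves and reflects the atoms of $P$. So the members of $\mathcal L_P$ true at $(\beta,w)$ are exactly those in $\beta$.

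Finally, let $\alpha\in X_1$ and $\beta\in X_2$, and let $\pi$ start in $f^{-1}(\alpha)$. Let $\pi_0,\dots,\pi_k$ be its initial segments. By soundness, the theories of the worlds $(\beta,\pi_i)$ belong to $W^C$, and they form a path $\pi^*$ with the same string as $\pi$. We have shown that $\pi\preceq\pi^*$ and that $\pi^*$ starts in $f^{-1}(\beta)$. As $\preceq$ is transitive, $F(\alpha)\subseteq F(\beta)$. ∎

We call $Y\subseteq X$ *flat of type* $(P_0,\mathcal D)$ iff every $\alpha\in Y$ satisfies $\alpha\cap P=P_0$ and $\{F(\alpha')\mid\alpha\subseteq\alpha'\notin Y\}=\mathcal D$. We also put
$$\mathcal D(\alpha):=\{F(\alpha')\mid\alpha\subseteq\alpha'\text{ and }E(\alpha')\ne E(\alpha)\}.$$

**Lemma 6.** *We have $F(\alpha)=F(\beta)$ in each of the following cases:*

1. *$\alpha$ and $\beta$ lie in flat sets of the same type;*
2. *$E(\alpha)=E(\beta)$ and $\mathcal D(\alpha)=\mathcal D(\beta)$.*

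*Proof.* By symmetry, one inclusion suffices in each case.

(1) Apply Lem. 5 to the two flat sets. Conditions (i) and (iii) are immediate. In (ii), flatness gives $\alpha'\supseteq\alpha$ with $F(\alpha')=F(\beta')$, so $E(\alpha)\subseteq E(\alpha')=E(\beta')$.

(2) Apply Lem. 5 to $X_1:=\{\alpha'\supseteq\alpha\mid E(\alpha')=E(\alpha)\}$ and $X_2:=\{\beta\}$. Conditions (i) and (ii) follow from Lem. 4(1), and (iii) from $\mathcal D(\alpha)=\mathcal D(\beta)$. ∎

**Lemma 7 (Finiteness).** *The map $F$ takes finitely many values, and its fibres are clopen.*

*Proof.* We exhaust $X$ from the top by upsets $U_0\subseteq U_1\subseteq\cdots$, starting with $U_0:=\emptyset$. Given $U_k$, put $\mathcal D_k(\alpha):=\{F(\alpha')\mid\alpha\subseteq\alpha'\in U_k\}$, and call $(\alpha\cap P,\mathcal D_k(\alpha))$ the *$k$-type* of $\alpha$. We obtain $U_{k+1}$ by adding to $U_k$ each $\alpha\notin U_k$ such that all $\alpha'\supseteq\alpha$ outside $U_k$ have the $k$-type of $\alpha$. The result is again an upset. For each added $\alpha$, these points $\alpha'$ form a flat set whose type is the $k$-type of $\alpha$.

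*Step 1: each $U_k$ is a finite union of clopen sets on which $F$ is constant.* Assume this for $k$. There are then finitely many $k$-types. By Lem. 2(2), the set $Y$ of points outside $U_k$ with a given $k$-type is clopen. Hence so is
$$Y\cap U_{k+1}=Y\setminus{\downarrow}\big(X\setminus(U_k\cup Y)\big),$$
and $F$ is constant on this set by Lem. 6(1).

*Step 2: $F$ takes finitely many values on $U:=\bigcup_kU_k$.* Let the *rank* of $\alpha\in U$ be the greatest $n$ for which there is a chain $\alpha=\alpha_0\subseteq\dots\subseteq\alpha_n$ with pairwise distinct positive profiles. It exists by Step 1 and Lem. 4(2). A point above $\alpha$ with a different positive profile has smaller rank.

Let $\mathcal F_n$ be the set of profiles of points of rank less than $n$. We show by induction that it is finite, starting from $\mathcal F_0=\emptyset$. Let $\alpha$ have rank at most $n$. Take the least $k$ such that $U_{k+1}$ contains some $\alpha^*\supseteq\alpha$ with $E(\alpha^*)=E(\alpha)$. By minimality, $\alpha^*\notin U_k$ and $\mathcal D_k(\alpha^*)\subseteq\mathcal F_n$. Thus $\alpha^*$ lies in a flat set of one of finitely many types, whatever $k$ is. By Lem. 6(1), there are finitely many possibilities for $F(\alpha^*)$, and hence for $E(\alpha)$. Since also $\mathcal D(\alpha)\subseteq\mathcal F_n$, Lem. 6(2) leaves finitely many possibilities for $F(\alpha)$.

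In particular, the set $\mathcal E_n$ of positive profiles of points of rank exactly $n$ is finite. Each member of $\mathcal E_{n+1}$ is properly included in a member of $\mathcal E_n$, namely that of the second point of a longest chain. If ranks were unbounded, König's lemma would give an infinite strictly descending chain of positive profiles, contrary to Lem. 4(4). So $F(U)=\mathcal F_n$ for some $n$.

*Step 3: $U_k=X$ for some $k$.* Put $\mu_k(\alpha):=|P\setminus\alpha|+|\mathcal D_k(\alpha)|$. We claim that $\mu_k(\alpha)\ge k$ for all $\alpha\notin U_k$. This is trivial for $k=0$. If $\alpha\notin U_{k+1}$, then some $\alpha'\supseteq\alpha$ outside $U_k$ has a different $k$-type. One of the inclusions $P\setminus\alpha'\subseteq P\setminus\alpha$ and $\mathcal D_k(\alpha')\subseteq\mathcal D_k(\alpha)$ is then proper, so
$$\mu_{k+1}(\alpha)\ge\mu_k(\alpha)>\mu_k(\alpha')\ge k.$$
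This proves the claim. As $\mu_k(\alpha)\le|P|+|F(U)|$, we have $U_k=X$ for large $k$, and Step 1 completes the proof. ∎

**Theorem 2 (Forgetting).** *If $\mathcal A$ is Noetherian, then $\mathsf{IK_m}(\Sigma,\mathcal A)$ admits forgetting.*

*Proof.* Let $X^+:=\{f(w)\mid A\in w\}$ and $X^-:=\{f(w)\mid A\notin w\}$. Since $A\in\Gamma_\varepsilon$, considering paths of length zero shows that both sets are unions of fibres of $F$. They are therefore clopen. By Lem. 2, $X^+$ is an upset, and there are $A^\exists,A^\forall\in\mathcal L_P$ with $\|A^\exists\|=X^+$ and $\|A^\forall\|=X\setminus{\downarrow}X^-$.

For $B\in\mathcal L_P$, we have $\vdash A\supset B$ iff $X^+\subseteq\|B\|$. Likewise, $\vdash B\supset A$ iff the upset $\|B\|$ is disjoint from $X^-$, iff it is disjoint from ${\downarrow}X^-$. ∎

## 4 Noetherian Axioms and Computability

**Lemma 8.** *The set $\mathcal A$ is Noetherian in each of the following cases:*

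1. *each character derives only finitely many strings by the productions $x\to x_1\cdots x_n$ of $\mathcal A$ and their converses $\bar x\to\bar x_n\cdots\bar x_1$;*
2. *$\mathcal A$ consists of standard axioms and contains $4_x$ whenever it contains $5_x$.*

*Proof.* Call appending $x$ to a string, or deleting a final $\bar x$, an *$x$-step*. If $sR_xs'$ in $\mathfrak F$, then $s'$ is reached from $s$ by steps spelling a string derivable from $x$ as in (1). Indeed, the relations so described include the $R_x^0$ and satisfy (F3) and the path conditions.

(1) Bounded sets are finite in this case. For finite $\Gamma$ and $S$, induction on height shows that there are finitely many tree formulae up to equivalence.

(2) We divide the pairs $\{x,\bar x\}$ into three kinds according to their axioms in $\mathcal A$.

- A *plain* pair has no 4 axiom. Its *blocks* are $x$ and $\bar x$.
- A *directed* pair has a 4 axiom but no B or 5 axiom. Its blocks are $x^n$ and $\bar x^n$ for $n\ge1$.
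- Any other pair is *Euclidean*, and its blocks are all non-empty strings over it. We name its members so that $R_x$ is transitive and Euclidean in all $\mathcal A$-models.

If $sR_xs'$ in $\mathfrak F$, then $s'$ is a prefix of $s$ followed by at most one block over $\{x,\bar x\}$. (For a directed pair, no deleting $x$-step can follow an appending one.) Hence, for a bounded $S$, there are $n$ and a finite set of pairs such that each string in $S$ is a concatenation of at most $n$ of their blocks. Fix these pairs and $\Gamma$, and let $\mathcal T_n$ be the set of tree formulae over such strings. We prove by induction that $\mathcal T_n$ is well-quasi-ordered. The set $\mathcal T_0$ is finite up to equivalence.

A *block alphabet* is either a Euclidean pair or a single character of another pair. Consider a tree for $\mathcal T_{n+1}$. For each block alphabet, take the *component* formed by the root and the nodes whose string is a block over that alphabet. Label the root of the component with the conjunction of its old label. Label every other node with the tree formula of that node together with the subtrees attached to it outside the component. These labels lie in $\mathcal T_n$, because non-empty suffixes of blocks are blocks. The original tree formula is equivalent to the conjunction of the formulae of its components. Finite products of well-quasi-orders are well-quasi-orders, so we may treat one block alphabet at a time.

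Mark each node of a component with three further data: whether it is the root; the character on its incoming edge; and, in the Euclidean case, whether it has an incoming $x$-edge or an outgoing $\bar x$-edge. By Kruskal's theorem for trees labeled in a well-quasi-order [12], any infinite sequence of components has members $T_i,T_j$ with $i<j$ and an injection $h:T_i\to T_j$ that preserves ancestry and marks, such that the label of $h(m)$ provably implies that of $m$.

Suppose that the formula of $T_j$ holds at a world $w$ of an $\mathcal A$-model. Then some map $g$ from $T_j$ into the model sends the root to $w$, preserves edges, and makes all labels true. It remains to see that $g\circ h$ preserves edges, for then the formula of $T_i$ holds at $w$.

For plain pairs this holds because components have height at most one, and for directed pairs it holds by transitivity. In a transitive Euclidean relation $R$, a world $v$ with a predecessor satisfies $vRv$, and $\{u\mid uRv\}$ is closed under predecessors and successors. Thus every world connected to $v$ is related to $v$. For a Euclidean pair, the image of $g$ is connected, and the third mark ensures that the target of each required $R_x$-edge has a predecessor. ∎

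Thm. 2 therefore applies to the tense versions of IK, IK4, IS4, and IS5, and by conservativity [14] to these converse-free logics themselves.

To compute interpolants we use Pitts' theorem [17]. For a propositional $C$ and a finite set $Q$ of atoms, one can compute propositional formulae $\exists Q\,C$ and $\forall Q\,C$ in the remaining atoms of $C$ with the following property. For every propositional $B$ without atoms from $Q$, we have $\vdash C\supset B$ iff $\vdash(\exists Q\,C)\supset B$, and $\vdash B\supset C$ iff $\vdash B\supset\forall Q\,C$. The next proof uses these quantifiers to express the stopping condition of Pratt's elimination of types [18].

**Theorem 3 (Computability).** *Post- and pre-interpolants can be computed from $A$, $P$, and a finite set $\mathcal A$ of D, T, B, and 4 axioms.*

*Proof.* Let $\Gamma$ consist of $P$ and the subformulae of $A$. Let $Q:=\{r_B\mid B\in\Gamma\}$, where $r_p:=p$ for atoms and the other $r_B$ are distinct fresh atoms. Let $\theta$ substitute $B$ for $r_B$, and put $\Theta:=\{C\in\mathcal L_Q\mid\ \vdash\theta(C)\}$. By substitution and propositional replacement, $\Theta$ is the set of consequences in $\mathcal L_Q$ of $\bigwedge_{B\in\Gamma}(r_B\equiv B)$. By Thm. 2, it is axiomatized by one formula $H$. The required interpolants are then
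$$\exists(Q\setminus P)(H\land r_A)\qquad\text{and}\qquad\forall(Q\setminus P)(H\supset r_A).$$
It thus suffices to enumerate the formulae that axiomatize $\Theta$.

Let $x$ range over the characters of $A$ and their converses. Call $x$ reflexive, symmetric, or transitive iff $\mathcal A$ contains the corresponding axiom for $x$ or $\bar x$. For $B,C\in\Gamma$, write $B\leadsto_xC$ iff one of the following holds, either with $y=x$, or with $y=\bar x$ and $x$ symmetric:

- $B=[y]C$ or $C=\langle\bar y\rangle B$;
- $x$ is transitive, and $B=C$ has $[y]$ or $\langle\bar y\rangle$ as its main connective.

In $W^C$, if $wR_xv$, $B\leadsto_xC$, and $B\in w$, then $C\in v$. Let $Q'$ be a primed copy of $Q$. Let $K_x$ be the conjunction of all $r_B\supset r'_C$ with $B\leadsto_xC$ and all $r'_B\supset r_C$ with $B\leadsto_{\bar x}C$.

Call $H\in\Theta$ a *certificate* iff it provably implies all of the following formulae whose subscripts lie in $\Gamma$, where $H'$ is the primed copy of $H$:

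1. $\neg r_\bot$ and $r_{B\circ C}\equiv(r_B\circ r_C)$, for $\circ\in\{\land,\lor,\supset\}$;
2. $r_{[x]B}\supset r_B$ and $r_B\supset r_{\langle x\rangle B}$, for reflexive $x$;
3. $r_{\langle x\rangle B}\supset\exists Q'(K_x\land H'\land r'_B)$;
4. $\big(\forall Q'(K_x\land H'\supset r'_B)\big)\supset r_{[x]B}$;
5. $\exists Q'(K_x\land H')$, if $\mathrm D_x\in\mathcal A$.

The certificates are recursively enumerable. We show that they are exactly the formulae axiomatizing $\Theta$.

Suppose that $H$ axiomatizes $\Theta$. The formulae in 1 and 2 clearly lie in $\Theta$. Order the pairs $(w,v)$ of the canonical relation $R_x$ componentwise. Make $r_B$ true at $(w,v)$ iff $B\in w$, and $r'_B$ true iff $B\in v$. By (F1) and (F2), both projections are bounded morphisms. So $C\in\mathcal L_Q$ holds at $(w,v)$ iff $\theta(C)\in w$, and $K_x\land H'$ holds everywhere.

If $\langle x\rangle B\in w$, then some pair $(w,v)$ satisfies $r'_B$, hence also $\exists Q'(K_x\land H'\land r'_B)$. If $[x]B\notin w$, then some pair $(u,v)$ with $u\supseteq w$ refutes $r'_B$, hence also $\forall Q'(K_x\land H'\supset r'_B)$. So the formulae in 3 and 4 lie in $\Theta$, as do those in 5 by seriality.

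Conversely, let $H$ be a certificate. Take as worlds the prime theories in $\mathcal L_Q$ containing $H$, with the canonical order and valuation. Put $\alpha R^0_x\beta$ iff some prime theory in $\mathcal L_{Q\cup Q'}$ contains $K_x$ and restricts to $\alpha$ and to the primed copy of $\beta$. The argument for Lem. 2(1), applied to the two restriction maps, gives (F1) and (F2). Moreover, $R^0_{\bar x}$ is the converse of $R^0_x$, and equals it for symmetric $x$. Take reflexive and transitive closures as $\mathcal A$ requires, and interpret all remaining characters by the identity.

The properties of Pitts' quantifiers give two facts. If $\exists Q'C\in\alpha$, then $(\alpha\cup\{C\},\mathcal L_Q\setminus\alpha)$ is consistent. If $\forall Q'(C_1\supset C_2)\notin\alpha$, then $(\alpha\cup\{C_1\},\{C_2\})$ is consistent. The first fact and 5 give the required seriality, so we have an $\mathcal A$-model.

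By induction on $B\in\Gamma$, we have $\alpha\Vdash B$ iff $r_B\in\alpha$. The propositional cases use 1. Witnesses for true diamonds and false boxes come from 3, 4, and the two facts. The opposite directions follow by applying $K_x$ along each $R^0_x$-step, and 2 for reflexive edges. Consequently $\alpha\Vdash\theta(C)$ iff $C\in\alpha$, for all $C\in\mathcal L_Q$. By soundness, every prime theory containing $H$ includes $\Theta$. ∎

Since $\vdash A$ iff $\vdash A^\forall$, the algorithm also decides these logics.

## 5 Failure of Forgetting

Conditions (F1) and (F2) say that each $R_x$ is a bisimulation for $\le$. A formula can use this to pass propositions along an edge. Define
$$\mathsf{link}^K_x(B,C):=\big(B\supset[x](K\supset C)\big)\land\big(\langle x\rangle(K\land C)\supset B\big),$$
omitting $K$ when it is $\top$.

**Lemma 9 (Transfer).** *Suppose that $wR_xv$, $v\Vdash K$, and $w\Vdash\mathsf{link}_x^K(B_i,C_i)$ for $1\le i\le n$. Then for every propositional $H$ in $n$ atoms, $w\Vdash H(B_1,\dots,B_n)$ iff $v\Vdash H(C_1,\dots,C_n)$.*

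*Proof.* By induction on $H$, for all such $w,v$ at once. The atomic case is given by the links. The case of $\supset$ uses (F1), (F2), and the persistence of $K$ and the links. ∎

Our first counterexamples iterate a substitution that never stabilizes, a familiar obstruction to uniform interpolation (cf. [11]).

**Lemma 10.** *Some formula has no post-interpolant over $\{p,q\}$ in each of the following cases:*

1. *$\mathcal A$ consists of standard axioms, and those for the pair $\{x,\bar x\}$ are $5_x$ and possibly $\mathrm D_x$;*
2. *$\mathcal A$ consists of the path axioms for $b\to a$ and $b\to bb$.*

*Proof.* Put $N_0:=p$, $N_0':=\neg p$, $N_{n+1}:=N_n\lor N'_n$, and $N'_{n+1}:=N'_n\supset N_n$. These are the Rieger–Nishimura formulae, none of which is an intuitionistic theorem [15]. In a finite Kripke model, some $N_n$ and $N_{n+1}$ have the same truth set, and then $N'_{n+1}$ and $N_{n+2}$ hold everywhere. By the finite model property of intuitionistic logic, a propositional formula that implies every $N_n\supset q$ therefore implies $q$. So it suffices to find an $A$ that implies every $N_n\supset q$ but does not imply $q$.

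(1) Let $x_i$ be $\bar x$ for even $i$ and $x$ for odd $i$. Take atoms $r,r',k_0,\dots,k_3$, reading the indices of $k$ modulo 4, and abbreviate $\mathsf{link}_{x_i}^{k_{i+1}}$ by $\mathsf l_i$. Define
$$G:=(r\supset q)\land\bigwedge_{i<4}\Big(k_i\supset\big(\langle x_i\rangle k_{i+1}\land\mathsf l_i(p,p)\land\mathsf l_i(q,q)\land\mathsf l_i(r\lor r',r)\land\mathsf l_i(r'\supset r,r')\big)\Big),$$
$$A:=k_0\land(r\equiv p)\land(r'\equiv\neg p)\land G\land[x]G\land[x][\bar x]G.$$

Let $w_0\Vdash A$ in an $\mathcal A$-model. Using $G$ at $w_n$, we successively choose $w_{n+1}\Vdash k_{n+1}$ with $w_nR_{x_n}w_{n+1}$. The construction can continue provided that $w_0R_xw_{2m}$ for each $m$, since then $w_{2m}$ and $w_{2m+1}$ satisfy $G$. For $m=0$, this follows from $w_1R_xw_0$, as $R_x$ is Euclidean. If it holds for $m$, the Euclidean property gives $w_{2m}R_xw_0$ and $w_{2m}R_xw_{2m+2}$, whence $w_0R_xw_{2m+2}$.

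By Lem. 9 and induction, $w_n\Vdash(r\equiv N_n)\land(r'\equiv N'_n)$. Hence $w_n\Vdash N_n\supset q$, and Lem. 9 carries this formula back to $w_0$. By completeness, $\vdash A\supset(N_n\supset q)$.

To refute $A\supset q$, define a frame on $\mathbb N$ by letting $mR_xn$ iff $n$ is even and either $m$ is even or $|m-n|=1$. This relation is serial and Euclidean. Interpret $\bar x$ by its converse and all other characters by the identity. Form the product with the canonical intuitionistic model over $\{p\}$, and define the valuation at $(\alpha,n)$ as follows:

- $p$, $r$, and $r'$ hold iff $\alpha$ contains $p$, $N_n$, and $N'_n$, respectively;
- $q$ holds iff $\alpha$ contains some $N_j$;
- $k_i$ holds iff $n$ is congruent to $i$ modulo 4.

The only $x_n$-successor of $n$ at which $k_{n+1}$ holds is $n+1$. So $G$ holds everywhere, and $A$ holds at each $(\alpha,0)$. But $q$ fails there when $\alpha$ is the set of theorems, which is prime by the disjunction property.

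(2) Argue in the same way with $x_i:=a$, replacing $[x]G\land[x][\bar x]G$ by $[b]G$. On $\mathbb N$, interpret $a$ as the successor relation and $b$ as $<$. ∎

**Theorem 4 (Classification).** *Let $\mathcal A$ consist of standard axioms. Then $\mathsf{IK_m}(\Sigma,\mathcal A)$ admits forgetting iff it proves $4_x$ whenever $5_x\in\mathcal A$.*

*Proof.* If the condition holds, adding these axioms $4_x$ does not change the logic, and Lem. 8 and Thm. 2 apply.

Suppose instead that $5_x\in\mathcal A$ and $4_x$ is unprovable. For a Euclidean $R_x$, the condition of $\mathrm D_{\bar x}$ implies reflexivity, and reflexivity or the condition of $5_{\bar x}$ implies symmetry. Symmetry in turn implies transitivity. By completeness, the only other axiom for the pair that $\mathcal A$ can contain is therefore $\mathrm D_x$, and Lem. 10(1) applies. ∎

For finite $\mathcal A$, the consequences of a formula are recursively enumerable. We now show that nothing more can be said in general.

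**Theorem 5 (Universality).** *There are a finite alphabet $\Sigma$ and a finite set $\mathcal A$ of path axioms, using only forward characters, with the following property. For every finite $P$ and every recursively enumerable $\Theta\subseteq\mathcal L_P$, there is a formula $A$ such that for all $B\in\mathcal L_P$, we have $\vdash A\supset B$ iff $B$ follows intuitionistically from $\Theta$.*

*Proof.* *The grammar.* Let $\Delta:=\{a,c,d_\land,d_\lor,d_\supset\}$. Put $p_0:=\bot$, and encode propositional formulae in the atoms $p_1,p_2,\dots$ in postfix form:
$$\ulcorner p_i\urcorner:=ac^i,\qquad\ulcorner B\circ C\urcorner:=\ulcorner B\urcorner\ulcorner C\urcorner d_\circ .$$
Let $\Theta_0,\Theta_1,\dots$ be a standard enumeration of the recursively enumerable sets of such formulae. Then $L:=\{c^m\ulcorner B\urcorner\mid B\in\Theta_m\}$ is accepted by a Turing machine.

The accepting computations of a Turing machine, written as sequences of configurations with every second one reversed, form the intersection of two context-free languages [10, Sect. 8.6]. Each computation begins with the initial state, the input, and a separator. On strings beginning in this way, delete the initial state and rename everything from the separator onward into a fresh alphabet $\Delta'$. This is an injective finite-state transduction, so it preserves intersections and context-freeness. We obtain context-free languages $L_1,L_2$ over $\Omega:=\Delta\cup\Delta'$ such that:

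- every member of $L_1\cap L_2$ has the form $st$ with $s\in L$ and $t\in\Delta'^*$;
- every $s\in L$ occurs in this way.

Take grammars for $L_1$ and $L_2$ with disjoint nonterminals and start symbols $g_1$ and $g_2$. Add new nonterminals $e$ and $g$ with the productions
$$e\to a,\qquad e\to ec,\qquad e\to eed_\circ,\qquad g\to\varepsilon,\qquad g\to yg\quad(y\in\Omega).$$
Let the symbols of this grammar be the forward characters of $\Sigma$, and let $\mathcal A$ consist of its path axioms. In any $\mathcal A$-model, $R_t\subseteq R_x$ whenever $x$ derives $t$.

Every code $\ulcorner B\urcorner$ is derivable from $e$. Also, a string in $\Omega^*$ has at most one suffix derivable from $e$. To see this, give $a$, $c$, and $d_\circ$ the weights $1$, $0$, and $-1$. A terminal string derivable from $e$ has weight $1$, and its non-empty prefixes have weight at least $1$. Its proper suffixes therefore have weight at most $0$.

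*The formula.* We may assume that $P=\{p_1,\dots,p_n\}$ and $\Theta=\Theta_m$. Take further atoms $r_0,\dots,r_n,h,q_1,q_2$. For $y\in\Omega$, let $\sigma_y$ be the identity substitution, except that
$$\sigma_a(r_i):=p_i\ \ (0\le i\le n),\qquad\sigma_c(r_i):=r_{i+1}\ \ (0\le i<n),\qquad\sigma_{d_\circ}(r_0):=h\circ r_0 .$$
With $z$ ranging over $P\cup\{r_0,\dots,r_n\}$, define
$$G:=\bigwedge_{y\in\Omega}\Big(\langle y\rangle\top\land\bigwedge_z\mathsf{link}_y(\sigma_y(z),z)\Big)\land\mathsf{link}_e(r_0,h)\land\bigwedge_{p\in P}\mathsf{link}_e(p,p),$$
$$A:=[g]G\land[g_1]q_1\land[g_2]q_2\land[c^mag](q_1\land q_2\supset r_0).$$

*Claim.* Let $B\in\mathcal L_P$ and $t\in\Delta'^*$. If $G$ holds throughout a walk spelling $\ulcorner B\urcorner t$ in an $\mathcal A$-model, then its last world satisfies $r_0\equiv B$.

By Lem. 9, edges from $\Delta'$ preserve $r_0\equiv B$, so we may assume $t=\varepsilon$. We argue by induction on $B$, using Lem. 9 at each edge. After $ac^i$, we have $r_j\equiv p_{i+j}$ whenever $i+j\le n$, which settles $B=p_i$.

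For $B=C_1\circ C_2$, let $u$ and $v$ be the worlds at which the two subcodes end. By IH, $u\Vdash r_0\equiv C_1$ and $v\Vdash r_0\equiv C_2$. Since $uR_ev$, we also have $v\Vdash h\equiv C_1$. Thus $v\Vdash(h\circ r_0)\equiv B$, and the final edge $d_\circ$ proves the claim.

*$A$ implies each $B\in\Theta$.* Choose $t\in\Delta'^*$ with $c^m\ulcorner B\urcorner t\in L_1\cap L_2$, and let $w\Vdash A$. By $[g]G$, there is a walk from $w$ that spells this string and satisfies $G$ throughout. Its last world satisfies $q_1$ and $q_2$. As every code begins with $a$, that world satisfies $r_0$, and hence $B$ by the claim. Lem. 9 carries $B$ back to $w$. By completeness, $\vdash A\supset B$.

*$A$ implies nothing else in $\mathcal L_P$.* We may assume that $\Theta$ is consistent. Let $Y$ be the set of prime theories in $\mathcal L_P$ that include $\Theta$. On $\Omega^*$, let $R_x$ for forward $x$ consist of the pairs $(s,st)$ such that $x$ derives $t$, and interpret backward characters by (F3). All path conditions hold, so we may form the product $Y\times\Omega^*$.

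We define formulae $r_i^s,h^s\in\mathcal L_P$ by recursion on the length of $s$:

- $r_i^\varepsilon:=\bot$;
- $r_i^{sy}$ is $\sigma_y(r_i)$ with each $r_j$ replaced by $r_j^s$ and $h$ by $h^s$;
- $h^s:=r_0^{s'}$ if $s=s't$ with $t$ derivable from $e$, and $h^s:=\bot$ if there is no such suffix.

The last clause is unambiguous by the uniqueness of the suffix. At $(\alpha,s)$, let $p_i$, $r_i$, and $h$ hold iff $\alpha$ contains $p_i$, $r_i^s$, and $h^s$, respectively. Let $q_i$ hold iff $s\in L_i$.

By construction, $G$ holds everywhere, and the first three conjuncts of $A$ hold at each $(\alpha,\varepsilon)$. For the fourth, suppose that $s\in L_1\cap L_2$ begins with $c^ma$. Then $s=c^m\ulcorner B\urcorner t$ for some $B\in\Theta$ and $t\in\Delta'^*$. As $B$ holds everywhere, the claim shows that $r_0$ holds at every $(\alpha',s)$.

Thus $(\alpha,\varepsilon)\Vdash A$ for every $\alpha\in Y$. Any consequence of $A$ in $\mathcal L_P$ therefore belongs to every member of $Y$, and so follows from $\Theta$. ∎

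## 6 Conclusion

We have extended Pitts' theorem from atoms to modalities for all Noetherian intuitionistic grammar logics, classified the sets of standard axioms that admit forgetting, and given an algorithm for finite sets of D, T, B, and 4 axioms. We have also shown that a fixed context-free grammar suffices to compress any recursively enumerable intuitionistic theory in finitely many atoms into one modal formula.

Several questions remain. We have not shown that the Noetherian condition is necessary for arbitrary path axioms, and our argument gives no explicit bound on the size of interpolants. Moreover, the grammar of Lem. 10(2) generates only regular languages, while the proof of Thm. 5 uses non-regular ones both to evaluate formulae and to check computations. We do not know whether regular languages suffice for universality.

## References

1. Chagrov, A., Zakharyaschev, M.: *Modal Logic*. Oxford University Press (1997). (General reference for the standard facts about intuitionistic logic used above.)
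2. Ewald, W.B.: Intuitionistic tense and modal logic. J. Symb. Log. 51, 166–179 (1986)
3. Fariñas del Cerro, L., Penttonen, M.: Grammar logics. Logique et Analyse 31, 123–134 (1988)
4. Fernández-Duque, D.: Fine selection for intuitionistic modal logic: IK4 and IGL. arXiv:2609.27078 (2026)
5. Ghilardi, S., Zawadowski, M.: A sheaf representation and duality for finitely presented Heyting algebras. J. Symb. Log. 60, 911–939 (1995)
6. Girlando, M., Kuznets, R., Marin, S., Morales, M., Straßburger, L.: Intuitionistic S4 is decidable. In: LICS (2023)
7. Girlando, M., Kuznets, R., Marin, S., Straßburger, L.: A decision procedure for intuitionistic modal logic IS4 (and IK4). arXiv:2609.24922 (2026)
8. van Gool, S.J., Reggio, L.: An open mapping theorem for finitely copresented Esakia spaces. Topology Appl. 240, 69–77 (2018)
9. Higman, G.: Subgroups of finitely presented groups. Proc. Roy. Soc. A 262, 455–475 (1961)
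10. Hopcroft, J.E., Ullman, J.D.: *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley (1979)
11. Kowalski, T., Metcalfe, G.: Uniform interpolation and coherence. Ann. Pure Appl. Log. 170, 825–841 (2019)
12. Kruskal, J.B.: Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. Trans. Amer. Math. Soc. 95, 210–225 (1960)
13. Lyon, T.S.: A framework for intuitionistic grammar logics. In: Logic and Argumentation (CLAR) (2021)
14. Lyon, T.S.: Nested sequents for intuitionistic grammar logics via structural refinement. arXiv:2210.17139 (2022)
15. Nishimura, I.: On formulas of one variable in intuitionistic propositional calculus. J. Symb. Log. 25, 327–331 (1960)
16. Piazza, M.: A Kruskal decision procedure for intuitionistic modal logic IK4. arXiv:2608.10283 (2026)
17. Pitts, A.M.: On an interpretation of second order quantification in first order intuitionistic propositional logic. J. Symb. Log. 57, 33–52 (1992)
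18. Pratt, V.R.: Models of program logics. In: FOCS, pp. 115–122 (1979)
19. Visser, A.: Uniform interpolation and layered bisimulation. In: Gödel '96, Lecture Notes in Logic 6, pp. 139–164 (1996)
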